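\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Unified Non-Strict Finsler Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the unified non-strict Finsler lemma of Meijer \emph{et al.}, which characterizes the symmetric matrices $M$ and $N$ such that $M+\alpha N$ is positive semi-definite for some real $\alpha$. The proof consists of a sign argument and one limit of eigenvectors. It uses no earlier version of Finsler's lemma, no convexity theorem and no block decomposition, and it treats definite and indefinite $N$ alike. The same reasoning also bounds the multiplier $\alpha$.
\end{abstract}

\section{Introduction}
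\IEEEPARstart{F}{insler's} lemma~\cite{Finsler1937} turns a constrained quadratic inequality into a linear matrix inequality (LMI) in one scalar unknown. Its classical form is the following (notation is collected at the end of this section).

\begin{lemma}\label{lem:strict}
For $M,N\in\mathbb{S}^n$, these two conditions are equivalent:
\begin{itemize}
\item[(S1)] $M+\alpha N\succ0$ for some $\alpha\in\mathbb{R}$;
\item[(S2)] $x^\top Mx>0$ whenever $x\neq0$ and $x^\top Nx=0$.
\end{itemize}
\end{lemma}

\noindent This lemma and the closely related S-lemma are standard tools in control and optimization~\cite{Polik2007}. If both inequalities are made non-strict, the equivalence is lost. The next example is~\cite[Ex.~1]{Meijer2024} in other coordinates.

\begin{example}\label{ex:fail}
Let $M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $N=\left[\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right]$. If $x^\top Nx=0$, then the second entry of $x$ vanishes, so $x^\top Mx=0$. However, $M+\alpha N$ has determinant $-1$ for every $\alpha$ and is never positive semi-definite.
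\end{example}

Meijer, Scheres, van den Eijnden, Holicki, Scherer and Heemels~\cite{Meijer2024} found a kernel condition that restores the equivalence for all $M$ and $N$. They prove their theorem by a reduction, in several stages, to Lemma~\ref{lem:strict}, which they take as known.

The contribution of this paper is a direct proof of their theorem in its full generality. The proof is shorter than that reduction alone, and Lemma~\ref{lem:strict} becomes a consequence instead of an input. The main difficulty in the non-strict setting is that a sequence of unit vectors violating the LMI may converge to a point of $\ker M\cap\ker N$, where no contradiction is available. We avoid this by taking the vectors to be eigenvectors for negative eigenvalues, which are automatically orthogonal to that subspace.

Section~\ref{sec:existing} reviews the known results and proofs. Section~\ref{sec:main} states the theorem and compares the new proof with them. Section~\ref{sec:appl} bounds the multiplier, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix, whose first part can be read directly after the statement of Theorem~\ref{thm:main}.

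{\bf Notation. }We write $\mathbb{S}^n$ for the real symmetric $n$-by-$n$ matrices, and $S\succ0$ ($S\succcurlyeq0$) if $S\in\mathbb{S}^n$ is positive definite (semi-definite). Further, $S\succcurlyeq R$ and $R\preccurlyeq S$ both mean $S-R\succcurlyeq0$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$. A matrix $A$ has kernel $\ker A$ and pseudoinverse $A^+$, and the columns of $A_\perp$ are a basis of $\ker A$.

\section{Existing non-strict Finsler's lemmas and their proofs}\label{sec:existing}
The known results concern the following conditions on $M,N\in\mathbb{S}^n$, which we label as in~\cite{Meijer2024}:
\begin{itemize}
\item[(NS1)] $M+\alpha N\succcurlyeq0$ for some $\alpha\in\mathbb{R}$;
\item[(NS2)] $x^\top Mx\geqslant0$ whenever $x^\top Nx=0$;
\item[(NS3)] $Mx=0$ whenever $Nx=0$ and $x^\top Mx=0$.
\end{itemize}
We recall these results for comparison only. None of them is used in our proof.

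\subsection{The indefinite case}
\begin{lemma}[{\cite[Thm.~2.3]{More1993}}]\label{lem:indef}
If $N$ is indefinite, then (NS1) and (NS2) are equivalent.
\end{lemma}

\noindent A standard route to Lemmas~\ref{lem:strict} and~\ref{lem:indef} combines Dines' theorem~\cite{Dines1941}, that $\{(x^\top Mx,x^\top Nx)\mid x\in\mathbb{R}^n\}$ is convex, with a separating line; see~\cite{Wang2026} for a recent account. Under (NS2), separation gives $\mu M+\alpha N\succcurlyeq0$ with $\mu\geqslant0$ and $(\mu,\alpha)\neq(0,0)$, and indefiniteness excludes $\mu=0$. For semi-definite $N$, this conclusion carries no information. Results of this type have also been proved by connectedness, as in Yuan's lemma~\cite[Lem.~2.3]{Yuan1990} and in~\cite{Leep2023}.

\subsection{The definite case}
\begin{lemma}[{\cite[Thm.~4.2]{Anstreicher2000}, in the form of~\cite[Lem.~3]{Meijer2024}}]\label{lem:def}
Assume $N\succcurlyeq0$ and (NS2). Then $M+\alpha N\succcurlyeq0$ for some $\alpha\geqslant0$ exactly when
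\begin{equation}\label{eq:AW}
\ker N_\perp^\top MN_\perp=\ker MN_\perp.
\end{equation}
\end{lemma}

\subsection{The general case}\label{sec:general}
We know of two routes to the unified result, Theorem~\ref{thm:main} below. The first distinguishes cases according to the inertia of $N$. It needs a proof of Lemma~\ref{lem:indef}, a proof of Lemma~\ref{lem:def}, and the translation between~\eqref{eq:AW} and (NS3) in~\cite[Prop.~3]{Meijer2024}.

The second is the proof in~\cite{Meijer2024}. A congruence adapted to $\ker M\cap\ker N\subset\ker N$ puts both matrices in three-by-three block form. One diagonal block is shown to be positive definite and is eliminated by a Schur complement. The complement is perturbed by $I/k$, and Lemma~\ref{lem:strict} supplies a multiplier for each $k$. Finally, three possible behaviours of these multipliers as $k\to\infty$ are examined.

\section{Main results}\label{sec:main}
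\subsection{The unified non-strict Finsler lemma}
The statement that we prove is the whole of~\cite[Thm.~1]{Meijer2024}.

\begin{theorem}\label{thm:main}
For all $M,N\in\mathbb{S}^n$, condition (NS1) is equivalent to (NS2) and (NS3) together. When these conditions hold, one can take $\alpha>0$ if $N\succcurlyeq0$, and $\alpha<0$ if $N\preccurlyeq0$.
\end{theorem}

\noindent Sufficiency is proved in two steps, under the assumption that (NS1) fails. First, (NS2) forces $x^\top Nx$ to have one sign, say positive, at all vectors $x$ that violate the LMI for some $\alpha$. Second, because of this sign, unit eigenvectors for negative eigenvalues of $M+kN$ accumulate, as $k\to\infty$, at a vector that violates (NS3).

\begin{example}
In Example~\ref{ex:fail}, the negative eigenvalue of $M+kN$ is $\lambda_k=(k-\sqrt{k^2+4})/2$, with eigenvector $(1,\lambda_k)$. These vectors tend to $(1,0)$, where (NS3) fails.

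To see why eigenvectors matter, append a zero row and column to $M$ and $N$. The vector $(1/k,\lambda_k/k,1)$ violates the LMI for $\alpha=k$, but its limit $(0,0,1)$ lies in both kernels and is consistent with (NS3). The eigenvectors $(1,\lambda_k,0)$ still tend to a vector that violates (NS3).
\end{example}

\subsection{Discussion}
The sufficiency proof rests on three basic facts: intervals are connected, the unit sphere is compact, and a symmetric matrix that is not positive semi-definite has a negative eigenvalue. Compared with~\cite{Meijer2024}, it removes the congruence, the Schur complement, the perturbation, the three cases and the appeal to Lemma~\ref{lem:strict}. Compared with the first route in Section~\ref{sec:general}, it removes the case distinction, the convexity and separation theorems, and the reduced matrix $N_\perp^\top MN_\perp$. Condition (NS3) is applied once, as stated, to a single vector.

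Several ingredients have precedents. The necessity argument is that of~\cite{Meijer2024}. Step~1 follows the connectedness approach of Yuan~\cite{Yuan1990}, surveyed in~\cite{Polik2007}, which also uses eigenvectors of the pencil. For a fixed $\alpha$, its conclusion is an elementary case of the results on quadratic level sets in~\cite{Nguyen2019}. Taking a limit of unit vectors as $\alpha\to\infty$ is the textbook proof of Lemma~\ref{lem:strict} for $N\succcurlyeq0$; see, e.g.,~\cite{Bertsekas1982}. What appears to be new is the way this limit is made to prove Theorem~\ref{thm:main}. The sign from Step~1 replaces the assumption $N\succcurlyeq0$, and orthogonality of eigenvectors replaces strictness.

Since the proof is independent of the earlier lemmas, it recovers all three without circularity.

\begin{proposition}\label{prop:recover}
Lemmas~\ref{lem:strict} and~\ref{lem:def} follow from Theorem~\ref{thm:main}, and Lemma~\ref{lem:indef} follows from Step~1 of its proof.
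\end{proposition}

\section{Applications}\label{sec:appl}
\subsection{A bound on the multiplier}
Using one eigenvector instead of a sequence gives a quantitative result. Under (NS2), $x^\top Mx<0$ implies $Nx\neq0$, so we may define
\begin{equation}\label{eq:rho}
\rho:=\sup\left\{\frac{\|Mx\|}{\|Nx\|}\;\middle|\;x^\top Mx<0\right\},
\end{equation}
with $\rho:=0$ if $M\succcurlyeq0$.

\begin{proposition}\label{prop:bound}
Assume (NS2). Then (NS1) is equivalent to $\rho<\infty$. In that case, $M+\alpha N\succcurlyeq0$ for some $\alpha\in[-\rho,\rho]$.
\end{proposition}

\noindent The bound can be attained: for $M=-I$ and $N=I$, we have $\rho=1$, and the LMI holds only for $\alpha\geqslant1$.

\subsection{A gain for the structured solution}
Let $Q\in\mathbb{S}^n$ and $U\in\mathbb{R}^{m\times n}$ be such that $M=Q$ and $N=U^\top U$ satisfy (NS2) and (NS3). By~\cite[Lem.~4]{Meijer2024}, the inequality
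\[Q+U^\top X+X^\top U\succcurlyeq0\]
is solved by some positive multiple of $U$. As $N\succcurlyeq0$, Proposition~\ref{prop:bound} shows that $X=\gamma U$ is a solution for every $\gamma\geqslant\rho/2$.

\section{Conclusions}\label{sec:concl}
The unified non-strict Finsler lemma follows from a sign argument and one limit of eigenvectors, carried out in the original coordinates and for all $N$ at once. The strict, indefinite and semi-definite versions are short consequences, and the same argument gives an interval that contains a multiplier whenever one exists.

\section*{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
{\bf Necessity: }Let $S=M+\alpha N\succcurlyeq0$. If $x^\top Nx=0$, then $x^\top Mx=x^\top Sx\geqslant0$. If $Nx=0$ and $x^\top Mx=0$, then $\|S^{1/2}x\|^2=x^\top Sx=0$, so $Mx=Sx=0$.

{\bf Sufficiency: }Assume (NS2) and (NS3). Call $x$ a \emph{witness} for $\alpha$ if $x^\top(M+\alpha N)x<0$, and suppose for a contradiction that every $\alpha\in\mathbb{R}$ has a witness. By (NS2), $x^\top Nx\neq0$ for every witness $x$.

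\emph{Step 1: $x^\top Nx$ has the same sign for all witnesses.}
Let $x$ and $y$ be witnesses for the same $\alpha$, and put $S=M+\alpha N$. Replacing $y$ by $-y$ if needed, we have $x^\top Sy\leqslant0$. Each $z=(1-t)x+ty$ with $t\in[0,1]$ is then a witness, because
\[z^\top Sz\leqslant(1-t)^2x^\top Sx+t^2y^\top Sy<0.\]
So $z^\top Nz$ does not vanish on this segment, and $x^\top Nx$ and $y^\top Ny$ have the same sign. This sign therefore depends only on $\alpha$. A witness for $\alpha$ is also a witness for all nearby values, so the sign is locally constant, hence constant on $\mathbb{R}$. Replacing $N$ by $-N$, which affects none of (NS1)--(NS3), we may assume that it is positive.

\emph{Step 2: a limit of eigenvectors.}
For $k=1,2,\ldots$, choose
\[(M+kN)x_k=\lambda_kx_k,\qquad\|x_k\|=1,\qquad\lambda_k<0.\]
Each $x_k$ is a witness, so $x_k^\top Nx_k>0$ and
\[-\|M\|\leqslant x_k^\top Mx_k<\lambda_k<0.\]
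Hence $\|Nx_k\|=\|\lambda_kx_k-Mx_k\|/k\leqslant2\|M\|/k$. A subsequence of $(x_k)$ thus converges to a unit vector $x$ with $Nx=0$ and $x^\top Mx\leqslant0$. Now (NS2) gives $x^\top Mx=0$, and (NS3) gives $Mx=0$. Therefore
\[\lambda_kx^\top x_k=x^\top(M+kN)x_k=0\quad\text{for all }k.\]
So $x$ is orthogonal to every $x_k$ and, in the limit, to itself. This contradicts $\|x\|=1$ and proves (NS1).

{\bf Sign of the multiplier: }A multiplier $\alpha$ can be replaced by any larger number if $N\succcurlyeq0$, and by any smaller number if $N\preccurlyeq0$.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:recover}}
{\bf Lemma~\ref{lem:strict}: }Clearly (S1) implies (S2). For the converse, we use the perturbation indicated in~\cite{Meijer2024}. By (S2) and compactness, there is $\varepsilon>0$ such that $x^\top Mx>\varepsilon$ for all unit vectors $x$ with $x^\top Nx=0$. The pair $(M-\varepsilon I,N)$ satisfies (NS2). It also satisfies (NS3), whose premise holds only for $x=0$. Theorem~\ref{thm:main} gives $M+\alpha N\succcurlyeq\varepsilon I$ for some $\alpha$.

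{\bf Lemma~\ref{lem:indef}: }Clearly (NS1) implies (NS2). Suppose that (NS2) holds and (NS1) fails. Step~1 does not use (NS3), so we may assume $x^\top Nx>0$ for all witnesses. As $N$ is indefinite, some $y$ has $y^\top Ny<0$. This $y$ is a witness for all large $\alpha$, a contradiction.

{\bf Lemma~\ref{lem:def}: }We argue as in~\cite[Prop.~3]{Meijer2024}. By (NS2), $R:=N_\perp^\top MN_\perp\succcurlyeq0$, so $u^\top Ru=0$ exactly when $Ru=0$. With $x=N_\perp u$, condition (NS3) thus reads $\ker R\subset\ker MN_\perp$. The reverse inclusion always holds, so (NS3) is equivalent to~\eqref{eq:AW}, and Theorem~\ref{thm:main} applies.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:bound}}
{\bf Necessity: }Let $S=M+\alpha N\succcurlyeq0$ and $x^\top Mx<0$. From $S^2\preccurlyeq\|S\|S$ and $N=NN^+N$, we obtain
\begin{align*}
\|Sx\|^2&\leqslant\|S\|\,x^\top Sx\leqslant\|S\|\,\alpha\,x^\top Nx\\
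&\leqslant|\alpha|\,\|S\|\,\|N^+\|\,\|Nx\|^2.
\end{align*}
Since $\|Mx\|\leqslant\|Sx\|+|\alpha|\,\|Nx\|$, the supremum in~\eqref{eq:rho} is finite.

{\bf Sufficiency: }Let $\rho<\infty$, and suppose that every $\alpha\in[-\rho,\rho]$ has a witness. Step~1 applies unchanged with this symmetric interval in place of $\mathbb{R}$, and $\rho$ is the same for $N$ and $-N$. We may therefore assume $x^\top Nx>0$ for all witnesses for $\rho$. Choose a unit vector $x$ with $(M+\rho N)x=\lambda x$ and $\lambda<0$. Then $x^\top Mx=\lambda-\rho\,x^\top Nx<0$, while
\begin{align*}
\|Mx\|^2&=\|\lambda x-\rho Nx\|^2\\
&=\lambda^2-2\lambda\rho\,x^\top Nx+\rho^2\|Nx\|^2>\rho^2\|Nx\|^2.
\end{align*}
This contradicts~\eqref{eq:rho}.\hfill\qed

\end{document}
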